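\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Qs}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}

\title[Hardness and oscillations of tropical Kraus maps]{Hardness and oscillations of tropical Kraus maps under every homogeneous Lipschitz selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gaubert and Stott proposed to bound the joint spectral radius by means of an eigenvector of a tropical Kraus map. The map is made single valued by a rule selecting minimal upper bounds in the L\"owner order, and the eigenvector is sought by a Krasnoselskii--Mann iteration, whose convergence was left open. Fix a dimension $n\geq2$ and any selection that is positively homogeneous and locally Lipschitz on pairs of positive definite matrices. We construct an irreducible instance on which the iteration stays away from all eigenvectors, for an open set of initial points. We also show that, for a fixed family of matrices and with the automaton as input, finding a positive definite eigenvector to some constant accuracy is PPAD-hard, and approximating the least associated eigenvalue within some constant factor is NP-hard. Finally, we answer negatively their question on Lipschitz selections preserving an order interval, and we prove that every selection has Lipschitz constant at least $(\log(n/2)-1)/\pi$ in Thompson's metric.
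\end{abstract}

\maketitle

\section{INTRODUCTION}

\subsection{Non-linear eigenproblems in place of semidefinite programs}

Suprema of quadratic forms are used to approximate the value functions of switched systems, in McEneaney's max-plus method \cite{McE,Qu} and in the path-complete method of Ahmadi, Jungers, Parrilo and Roozbehani \cite{AJPR}. The cost of both methods is dominated by linear matrix inequalities (LMI).

Gaubert and Stott \cite{GS} replaced these inequalities by an eigenproblem for a non-commutative Bellman operator, the \emph{tropical Kraus map}. In this operator, the maximum of numbers becomes a minimal upper bound of matrices. Such a bound is generally not unique, so one has to be selected. The minimum trace and minimum volume selections have closed forms for pairs of matrices, and a damped power iteration then handles instances far beyond the reach of LMI solvers.

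Three questions were left in \cite{GS}.
\begin{enumerate}
\item Does the iteration always converge for the joint spectral radius problem, as the experiments suggest?
\item How can one estimate the relaxation gap caused by the selection?
\item Is there a selection that is Lipschitz in Thompson's metric and preserves an interval $\{X: aI\preceq X\preceq bI\}$? This property is what is missing to pass from local to global convergence for switched linear quadratic problems.
\end{enumerate}
The closest positive result concerns nonnegative matrices. For these, an analogous map acts on the orthant and is order preserving, and Gaubert and Stott \cite{GS2} proved that a projective Krasnoselskii--Mann iteration converges, with an explicit rate, when a positive eigenvector exists. On the semidefinite cone, the usual selections are known not to be monotone \cite{GS}, and estimates of order $\log n$ for the Lipschitz constant of the minimum volume selection go back to \cite{ACM,Stott}. These facts defeat the standard convergence proofs. They do not exclude that the iteration converges, nor that a better selection exists.

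\subsection{Contribution}

We show that the obstruction comes from the L\"owner order itself. Call a selection \emph{regular} if it is positively homogeneous and locally Lipschitz on pairs of positive definite matrices. The two selections above are regular. For every regular selection in dimension $n\geq 2$, we prove the following.
\begin{itemize}
\item There is a fixed family of $n\times n$ matrices for which, the automaton being the input, it is PPAD-hard to find a positive definite eigenvector to some constant accuracy. It is also NP-hard to approximate the least associated eigenvalue within some constant factor (Theorem~\ref{th-hard}).
\item There is an instance on which the iteration fails to converge, from an open set of initial points, although a positive definite eigenvector exists (Theorem~\ref{th-osc}).
\end{itemize}
All these instances satisfy the irreducibility assumption of \cite{GS}. Thus, unless PPAD problems can be solved in polynomial time, no choice of a regular selection and of an algorithm makes this eigenproblem tractable in the worst case.

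Our automata are built for the purpose. For the minimum trace and minimum volume selections, the results also hold with a single state, in larger dimension. For the minimum volume selection, one family of matrices has non-convergent orbits on the De Bruijn graphs of all orders (Corollary~\ref{cor}).

We also answer the third question negatively (Theorem~\ref{th-interval}), and show that no selection has a Lipschitz constant of smaller order than $\log n$ (Theorem~\ref{th-lip}).

The two main proofs turn two defects of the L\"owner order into computing devices. Kadison's antilattice theorem \cite{Kad} forces every regular selection to perform a subtraction on small signals. The failure to preserve intervals forces it to amplify, which lets a computation run on strictly contracting matrices. We combine these devices with the \textsc{Pure-Circuit} problem of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM}, and with the classical instability of cyclic negative feedback, see \cite{Thron}.

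Section~\ref{s-def} fixes the notation, and Section~\ref{s-lip} deals with Lipschitz selections. The devices are built in Section~\ref{s-circ}. They are applied to complexity in Section~\ref{s-hard} and to the iteration in Section~\ref{s-osc}.

\section{SELECTIONS AND TROPICAL KRAUS MAPS}\label{s-def}

\subsection{Selections}

Matrices are real, $\|\cdot\|$ is the spectral norm, and $P\preceq Q$ means that $Q-P$ is positive semidefinite. Thompson's metric on positive definite matrices is
\[
d_T(P,Q)=\min\{t\geq0: e^{-t}P\preceq Q\preceq e^tP\}.
\]
On tuples, the order is componentwise and $d_T$ is the maximum over the components. Kadison's theorem \cite{Kad} states that two symmetric matrices have a least upper bound only if they are comparable.

A \emph{selection} in dimension $n$ assigns a minimal upper bound $\sqcup\Qs$ to every finite set $\Qs$ of positive semidefinite $n\times n$ matrices whose sum is positive definite. This bound is positive definite. If one element of $\Qs$ dominates the others, it is necessarily the one selected. We write $P\sqcup Q$ for $\sqcup\{P,Q\}$.

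The selection is \emph{regular} if $\sqcup(t\Qs)=t\sqcup\Qs$ for $t>0$, and if $(P,Q)\mapsto P\sqcup Q$ is locally Lipschitz on pairs of positive definite matrices. By Rademacher's theorem, this map is then differentiable at almost every such pair.

The selections $\sqcup_{\tr}$ and $\sqcup_{\det}$ return the unique upper bound of least trace and of least determinant. On pairs, they are given by
\[
\tfrac12(P+Q)+\tfrac12C^{-1/2}\big|C^{1/2}(P-Q)C^{1/2}\big|C^{-1/2},
\]
with $C=I$ and $C=P^{-1}$ respectively \cite{GS,ACM}. Both are regular.

\subsection{The eigenproblem}

An \emph{instance} consists of a finite indexed family $\A=(A_\sigma)_{\sigma\in\Sigma}$ of $n\times n$ matrices and of an \emph{automaton}, that is, a finite set $\W$ with a map $(i,\sigma)\mapsto i\cdot\sigma$ from $\W\times\Sigma$ to $\W$. The instance is \emph{irreducible} if the lifted matrices $E_{ij}\otimes A_\sigma$, for $i\cdot\sigma=j$, have no common non-trivial invariant subspace. Here $E_{ij}$ is a matrix unit. The tropical Kraus map is
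\[
T_j(X)=\sqcup\{A_\sigma^\top X_iA_\sigma: i\cdot\sigma=j\},\qquad j\in\W .
\]
For an irreducible instance with $n\geq2$, the matrices entering a state have no common kernel, so $T$ maps positive definite tuples to positive definite tuples.

All eigenvectors will be positive definite. A tuple $X\succ0$ is an \emph{$\varepsilon$-eigenvector}, with \emph{$\varepsilon$-eigenvalue} $\lambda>0$, if $d_T(T(X),\lambda X)\leq\varepsilon$. The square root of an eigenvalue bounds the joint spectral radius $\rho(\A)$ from above \cite{GS}. With $\tr X=\sum_j\tr X_j$, the iteration of \cite{GS} reads
\begin{equation}\label{KM}
X^{(k+1)}=\frac12\Big[\frac{T(X^{(k)})}{\tr T(X^{(k)})}+X^{(k)}\Big],\qquad X^{(0)}\succ0,\quad \tr X^{(0)}=1 .
\end{equation}

\section{LIPSCHITZ SELECTIONS IN THE L\"OWNER ORDER}\label{s-lip}

We begin with the third question. Continuity is already too much to ask.

\begin{theorem}\label{th-interval}
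Let $n\geq2$ and $0<a<b$. No selection is continuous on the pairs $P,Q$ with $aI\preceq P,Q\preceq bI$ and satisfies $P\sqcup Q\preceq bI$ for all these pairs.
\end{theorem}

\begin{proof}
For a unit vector $u$, let $P_u=bI-(b-a)uu^\top$. Let $v\neq\pm u$ be another unit vector. If $P_u\sqcup P_v\preceq bI$, then $bI-P_u\sqcup P_v$ is positive semidefinite and dominated by both $(b-a)uu^\top$ and $(b-a)vv^\top$. Hence it is zero. Letting $v\to u$, continuity would give $P_u=P_u\sqcup P_u=bI$, which is false.
\end{proof}

The local convergence criterion of \cite{GS} for switched linear quadratic problems uses a Lipschitz constant $O(\log n)$ for $\sqcup_{\det}$. No selection improves on this order.

\begin{theorem}\label{th-lip}
Let $n\geq2$, and suppose that a selection satisfies
\[
d_T(P\sqcup Q,P'\sqcup Q')\leq K\max\big(d_T(P,P'),d_T(Q,Q')\big)
\]
for all positive definite arguments. Then $K\geq(\log(n/2)-1)/\pi$.
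\end{theorem}

\begin{proof}
Fix $K'>K$ and let $F(Z)=\big(I\sqcup(I+Z)\big)-I$. Near $I$, we have $d_T(P,P')=(1+o(1))\|P-P'\|$. So $F$ is $K'$-Lipschitz in the spectral norm on a ball $\|Z\|\leq r$. Moreover, $F(Z)$ is a minimal upper bound of $0$ and $Z$. The quadratic form
\[
y\mapsto\inf_{y'\in\ker Z}(y+y')^\top F(Z)(y+y')
\]
is also an upper bound of $0$ and $Z$, and it lies below $F(Z)$. By minimality, $F(Z)$ vanishes on $\ker Z$.

Let $\bar F(Z)$ be the Haar average of $O^\top F(OZO^\top)O$ over the orthogonal group. The map $\bar F$ is $K'$-Lipschitz and commutes with orthogonal conjugation. The matrix $\bar F(Z)$ dominates $0$ and $Z$, and vanishes on $\ker Z$.

Let $k=\lfloor n/2\rfloor$, $0<t<1$ and $z_a=rt^a$. Take $Z=\diag(z_1,\dots,z_k,-z_1,\dots,-z_k)$, with an additional zero if $n$ is odd. Since $\bar F(Z)$ commutes with all diagonal sign matrices, it is diagonal. Denote its first $2k$ diagonal entries by $f_1,\dots,f_k,f'_1,\dots,f'_k$. Replacing a diagonal entry of $Z$ by zero annihilates the corresponding entry of $\bar F(Z)$. Therefore
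\[
z_a\leq f_a\leq K'z_a,\qquad 0\leq f'_a\leq K'z_a .
\]

We finish with a triangular truncation argument, classical for the matrix absolute value, see \cite{Dav}. Differentiating along orthogonal conjugations gives $\|[\bar F(Z),\Omega]\|\leq K'\|[Z,\Omega]\|$ for every antisymmetric $\Omega$. Let $H_{ab}=1/(b-a)$ for $a\neq b$ and $H_{aa}=0$, so that $\|H\|\leq\pi$ by Hilbert's inequality. Take for $\Omega$ the antisymmetric matrix whose only non-zero block above the diagonal, between the first two groups of $k$ indices, is $(H_{ab}/(z_a+z_b))$. We obtain $\|H'\|\leq\pi K'$, where
\[
H'_{ab}=\frac{f_a-f'_b}{z_a+z_b}H_{ab}.
\]
As $t\to0$, we have $\liminf H'_{ab}\geq1/(b-a)$ for $a<b$, and $\liminf H'_{ab}\geq0$ for $a>b$. Testing $H'$ on the constant unit vector yields
\[
\pi K'\geq\frac1k\sum_{d=1}^{k-1}\frac{k-d}{d}=\sum_{d=1}^k\frac1d-1\geq\log(n/2)-1 .\qedhere
\]
\end{proof}

\section{CIRCUITS OF MINIMAL UPPER BOUNDS}\label{s-circ}

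From now on, $n\geq2$ and $\sqcup$ is a regular selection in dimension $n$.

\subsection{Definitions}

Let $S_0=\sqcup\{e_1e_1^\top,\dots,e_ne_n^\top\}$. We transport the selection by the congruence $X\mapsto S_0^{-1/2}XS_0^{-1/2}$. The new selection is regular, and the basis $v_k=S_0^{-1/2}e_k$ satisfies
\begin{equation}\label{norm}
\sqcup\{v_1v_1^\top,\dots,v_nv_n^\top\}=I,\qquad |v_k|\leq1 .
\end{equation}
This is a change of basis in $\R^n$. It preserves irreducibility and $\varepsilon$-eigenvectors, as well as the traps of Section~\ref{s-osc}. We may thus assume \eqref{norm}.

We use graphs with two kinds of arcs. A \emph{simple arc} carries one invertible matrix $A$, and its \emph{size} is $\|A\|$. A \emph{reading arc} carries the $n$ matrices $wv_k^\top$, for some $w\neq0$, and its size is $|w|$. In both cases, the size bounds the norms of the matrices carried.

A \emph{circuit} of depth $L$ is such a graph, whose nodes are arranged in layers $0,\dots,L$. The nodes of layer $0$ are the inputs, and those of layer $L$ are the outputs. Each non-input node is computed from nodes $X,Y$ of the preceding layer, possibly equal, in one of three ways.
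\begin{itemize}
\item A \emph{copy node} receives one simple arc. Its value is $A^\top XA$.
\item A \emph{join node} receives two simple arcs. Its value is $A^\top XA\sqcup B^\top YB$.
\item A \emph{reading node} receives one reading arc. By \eqref{norm}, its value is
\[
\sqcup\{(w^\top Xw)\,v_kv_k^\top:1\leq k\leq n\}=(w^\top Xw)\,I .
\]
\end{itemize}
If the inputs are positive definite, so are all the values.

We identify a number $x>0$ with $xI$, and so speak of circuits computing functions of positive numbers. These functions are continuous and homogeneous of degree one. They include $\max(x,y)$ and $cx$ for $c>0$. Circuits can be composed, after padding with copy nodes.

A circuit is \emph{smooth} if, when all inputs equal $1$, all outputs equal $1$ and $\sqcup$ is differentiable at the pair of arguments of every join node. Its \emph{gradient} is taken at this input. Compositions of smooth circuits are smooth.

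\subsection{Subtraction and amplification}

By homogeneity, the entries of a gradient sum to one. The next lemma shows that there is no other constraint. In particular, entries can be negative.

\begin{lemma}\label{l-affine}
Every $a\in\R^k$ with $\sum_ia_i=1$ is the gradient of a smooth circuit. When $a$ ranges over a bounded set, the depth and the sizes of the arcs can be kept bounded.
\end{lemma}

\begin{proof}
Consider first circuits $f(x,y)$ with two inputs, and call $\partial_xf(1,1)$ the slope.

\emph{Slopes in $[0,1]$.} Incomparable positive definite pairs form a non-empty open set, so $\sqcup$ is differentiable at one of them, say $(P,Q)$. Let $S=P\sqcup Q$. The matrix $S-P$ is singular, for otherwise $S-t(S-Q)$ would be a smaller upper bound for small $t>0$. Likewise, $S-Q$ is singular. For $w^\top Sw=1$, the function
\[
f(x,y)=w^\top(xP\sqcup yQ)w
\]
is computed by a smooth circuit of depth two. If $(S-P)w=0$, then $f(x,y)\geq x$ with equality at $(1,1)$, so the slope is $1$. Similarly, it is $0$ if $(S-Q)w=0$. The slope is continuous in $w$, and the ellipsoid $w^\top Sw=1$ is connected. So all slopes in $[0,1]$ occur. We call these circuits averages.

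\emph{A negative slope.} By Kadison's theorem, $S$ is not the least upper bound of $P$ and $Q$. Hence there are an upper bound $S'$ and a vector $w$ with $w^\top S'w<w^\top Sw$. Adding a small multiple of $I$, we may assume $S'\succ P,Q$. For $B$ invertible, a circuit computes
\[
f(x,y)=w^\top\big(yP\sqcup B^\top(yQ\sqcup xS')B\big)w .
\]
Choose $0<x_0<1$ with $x_0S'\prec Q$. For $B=I$,
\[
f(x_0,1)=w^\top Sw>w^\top S'w=f(1,1).
\]
By continuity, $f(x_0,1)>f(1,1)$ holds on an open set of parameters $(P,Q,S',B)$.

For almost every $(P,Q,S',B,x)$, the selection is differentiable both at $(Q,xS')$ and at $(P,B^\top ZB)$, where $Z=Q\sqcup xS'$. For the second pair, this holds because $(P,B)\mapsto(P,B^\top ZB)$ is a submersion for each fixed $Z\succ0$, so that it pulls back null sets to null sets. By Fubini's theorem, we can fix the parameters in our open set so that both properties hold for almost every $x$. Since $f(\cdot,1)$ is Lipschitz on $[x_0,1]$, its derivative is negative at one such $x$. Absorbing this $x$ into $S'$ and rescaling $w$, we get a smooth circuit of slope $-\gamma<0$.

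\emph{Conclusion.} Exchanging the inputs gives the slope $1+\gamma$, and the composition $f(g(x,y),y)$ multiplies slopes. So there are arbitrarily large slopes of both signs. The averages of two fixed such circuits give all slopes in any prescribed bounded interval, with uniform bounds on depth and sizes. Finally,
\[
a=\frac1k\sum_{i=1}^k\big(ka_ie_i+(1-ka_i)e_1\big)
\]
is obtained from $k$ circuits with two inputs by $k-1$ averages.
\end{proof}

Call a function \emph{piecewise affine} if it is obtained from affine functions by finitely many maxima and linear combinations.

\begin{lemma}\label{l-pl}
Let $g$ be piecewise affine on $\R^k$. There are circuits $F_\eta$, for $\eta>0$, such that
\[
\eta^{-1}\log F_\eta(1,e^{\eta t_1},\dots,e^{\eta t_k})\longrightarrow g(t)\qquad(\eta\to0),
\]
uniformly for $t$ in bounded sets.
\end{lemma}

\begin{proof}
The class of functions having such circuits contains the coordinates. It contains each constant $c$, obtained by multiplying the first input by $e^{\eta c}$. It is closed under maxima. By Lemma~\ref{l-affine} and a first order expansion, it is closed under linear combinations whose coefficients sum to one. As it contains $0$, it is closed under all linear combinations.
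\end{proof}

We now use Theorem~\ref{th-interval} to make all the matrices contracting.

\begin{lemma}\label{l-pump}
Consider a circuit whose outputs are scalar matrices. By multiplying all its matrices by one constant and appending layers, we can obtain a circuit with the same outputs, in which all arcs have size less than $1$ and all outputs are copy nodes. The selection is differentiable at the arguments of the appended join nodes. The new depth can be any integer above a threshold that depends only on bounds for the old depth and sizes.
\end{lemma}

\begin{proof}
By Theorem~\ref{th-interval}, there are positive definite $P,Q\preceq I$ with $\|P\sqcup Q\|>1$. By homogeneity and continuity, we may assume that $P,Q\prec I$ and that $\sqcup$ is differentiable at $(P,Q)$. Choose $w$ with $|w|<1$ and $\omega=w^\top(P\sqcup Q)w>1$. A join node with matrices $P^{1/2},Q^{1/2}$, followed by a reading node, computes
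\[
x\mapsto w^\top(xP\sqcup xQ)w=\omega x
\]
using arcs of size less than $1$.

Let $L_0$ be the old depth. Multiply all the old matrices by $c>0$, small enough to make the sizes less than $1$. By homogeneity, the outputs are multiplied by $c^{2L_0}$. Append to each output $k\geq1$ copies of the above amplifier, with $c^{2L_0}\omega^k>1$. Then append any positive number of copy nodes with matrix $c'I$, where $c'<1$ is chosen to restore the original outputs.
\end{proof}

\subsection{From circuits to automata}\label{s-complete}

A \emph{cell} is a circuit with two outputs, in the form given by Lemma~\ref{l-pump}. Its first output is its \emph{hub}. A \emph{network} is obtained from finitely many cells of the same depth $L$ by identifying each input with an output of some cell. An output is counted as a node of the cell that computes it.

A network is not yet an automaton, since every letter must act on every state. We complete it as follows.

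Call \emph{group} the list of matrices carried by an arc. Choose a finite list of groups, with repetitions, such that the arcs leaving any given node can be assigned to distinct members of the list. Add \emph{spare} groups, not used in the network: the matrix $I/2$, and the reading groups with $w=e_l/2$ for $1\leq l\leq n$. The alphabet has one letter for each matrix of each group. Let $\alpha<1$ bound all the sizes.

Fix $D\geq1$. For each node $i$ of the network and each group not used at $i$, create a child of $i$, reached by all the letters of this group. Give each new node one child per group, down to depth $D$. From the nodes of depth $D$, send all letters to the hub of the cell containing $i$. This defines an instance, the \emph{completion} of the network.

At the nodes of the network other than the hubs, $T$ acts as in the circuits. At a tree node $j$ with parent $i$,
\begin{equation}\label{tree}
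\|T_j(X)\|\leq\alpha^2\|X_i\| .
\end{equation}
At a hub, $T$ selects a minimal upper bound of the \emph{principal argument}, which comes from the cell, and of the arguments coming from the trees. It returns the principal argument whenever this one dominates the others.

\begin{lemma}\label{l-irr}
If every output of the network can be reached from every hub, the completion is irreducible.
\end{lemma}

\begin{proof}
Repeating the spare letter $I/2$ leads from any state to a hub, and every state can be reached from an output. So the automaton is strongly connected.

Let $U\neq0$ be invariant under the transposes $E_{ji}\otimes A_\sigma^\top$ of the lifted matrices. Using the letter $I/2$, we find $e_h\otimes y\in U$ with $h$ a hub and $y\neq0$. Some spare reading group has $w^\top y\neq0$. Since the $v_k$ form a basis, $U$ contains $e_j\otimes\R^n$ for the corresponding child $j$ of $h$. This property of a state passes to its successor under any group, hence to all states. So $U$ is the whole space.
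\end{proof}

\section{COMPLEXITY OF THE NON-LINEAR EIGENPROBLEM}\label{s-hard}

We use two hard problems. The first is 3-SAT with at most four occurrences of each variable, which is NP-complete \cite{Tov}.

The second is \textsc{Pure-Circuit}. An instance is a set of variables and of gates, each variable being an output of exactly one gate. One must give each variable a value in $\{0,1,\bot\}$ so that the following rules hold.
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal the input.
\end{itemize}
This problem is PPAD-complete \cite{DFHM}. We may assume that each variable is an input of at most one gate, by distributing its value through a tree of PURIFY gates.

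\begin{theorem}\label{th-hard}
Let $\sqcup$ be a regular selection in dimension $n\geq2$. There are $\varepsilon>0$ and a finite family $\A$ of $n\times n$ matrices, which are strict contractions for a common ellipsoidal norm, with the following properties. In both problems, the input is an automaton forming with $\A$ an irreducible instance.
\begin{enumerate}
\item It is PPAD-hard to find a rational $\varepsilon$-eigenvector of $T$, even when $T$ is promised to have an eigenvector.
\item It is NP-hard to distinguish the case where $1$ is an eigenvalue of $T$ from the case where every $\varepsilon$-eigenvalue exceeds $1+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: real formulation.} Define on $\R$
\[
h_-(b)=\min(1,\max(0,5b-1)),\qquad h_+(b)=\min(1,\max(0,5b-3)).
\]
We encode both problems by a set $V$ and, for each $v\in V$, by piecewise affine functions $g_v$ and $\pi_v$ of a common list of at most three of the unknowns $(b_u)_{u\in V}$. The function $g_v$ takes values in $[0,1]$, and the penalty $\pi_v$ takes values in $[-1,1]$.

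For \textsc{Pure-Circuit}, $V$ is the set of variables and $\pi_v\equiv-1$. The output $v$ of a NOR gate with inputs $u,u'$ gets $g_v=1-h_-(\max(b_u,b_{u'}))$. The two outputs of a PURIFY gate with input $u$ get $h_-(b_u)$ and $h_+(b_u)$. Suppose that
\begin{equation}\label{fix}
|b_v-g_v(b)|\leq1/10\qquad(v\in V).
\end{equation}
Fix any $c_0\in(1/10,1/5)$ and $c_1\in(4/5,9/10)$. Give $v$ the value $0$ if $b_v\leq c_0$, the value $1$ if $b_v\geq c_1$, and $\bot$ otherwise. This satisfies all the gates. For PURIFY, note that every real $b$ has $h_-(b)=1$ or $h_+(b)=0$.

For 3-SAT, $V$ consists of the variables and the clauses. A variable $v$ gets $g_v=h_-(b_v)$ and $\pi_v\equiv-1$. A clause $v$ gets $g_v\equiv0$ and $\pi_v=1-2h_+(\max(\ell_1,\ell_2,\ell_3))$, where each $\ell_i$ is $b_u$ or $1-b_u$ according to the sign of the literal.

In both cases, declare $u$ and $v$ neighbours if the functions of one of them involve the unknown of the other, or if they are consecutive in a fixed cyclic order of $V$. The set $N(v)$ formed by $v$ and its neighbours has at most seven elements. The neighbour relation is symmetric and connected.

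\emph{Step 2: the cells.} Let $0<\theta\leq1/10$ be a small absolute constant, to be fixed in Step 4. The cell $v$ has outputs $R_v$, its hub, and $Y_v$. Its inputs are the $R_u$ and $Y_u$ for $u\in N(v)$.

The first layer reads all the diagonal entries of all the inputs. The cell then computes their maximum $m_v$, and the numbers
\[
\max\big((Y_u)_{11},e^{-3\eta}m_v\big)=m_v\,e^{\eta(\hat b_{vu}-2)} .
\]
This equation defines $\hat b_{vu}\in[-1,2]$. Let $\hat g_v$ and $\hat\pi_v$ be the values of $g_v$ and $\pi_v$ at $(\hat b_{vu})_u$. By Lemma~\ref{l-pl} and homogeneity, for $\eta$ small the cell can compute numbers $F_v,F'_v$ such that, for all positive definite inputs,
\begin{equation}\label{cell}
\big|\eta^{-1}\log(F_v/m_v)-(\hat g_v-2)\big|\leq\theta,\qquad
\big|\eta^{-1}\log(F'_v/m_v)-\hat\pi_v\big|\leq\theta .
\end{equation}
Its first output is $\max(m_v,F'_v)$ and its second output is $F_v$.

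Only finitely many types of cells occur. We fix a common $\eta$, and apply Lemma~\ref{l-pump} with a common depth $L$. The out-degrees in the network are bounded, so one family $\A$ and one $\alpha<1$ serve for all inputs. The depth $D$ of the trees will also be a constant. The completion thus has $O(|V|)$ states and is constructed in polynomial time. It is irreducible by Lemma~\ref{l-irr}.

We need the following stability property. \emph{For every $\vartheta>0$, there is $\varepsilon>0$ such that, for arbitrary positive definite inputs, if each node of a cell is within Thompson distance $\varepsilon$ of the value computed from its predecessors, then each node is within distance $\vartheta$ of its exact value.}

This follows by induction on the layers. Copy and reading nodes are non-expansive. At a join node, the exact arguments either are two scalar matrices, or belong to a fixed compact set of positive definite pairs, up to a common factor. In the second case, we use homogeneity and uniform continuity. The same applies to two scalars whose ratio lies in $[1/4,4]$. For any other ratio, the perturbed arguments remain comparable and the larger one is selected.

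Fix $\vartheta\leq\theta\eta$ with $e^{3\vartheta}\alpha\leq1$, and a corresponding $\varepsilon\leq\vartheta$. Note also that the exact values of the nodes of the cell $v$ are bounded by a constant times $m_v$.

\emph{Step 3: the trees have no effect.} Let $X$ be an $\varepsilon$-eigenvector, with $\varepsilon$-eigenvalue $\lambda$. We write $R_v,Y_v$ for its components at the outputs, and $Z_v$ for the principal argument at the hub of $v$. Multiply the components in layer $k$ of the cell $v$ by $\lambda^k$, and use $\lambda^{L-1}Z_v$ at the hub. By homogeneity, the stability property applies, and gives
\begin{equation}\label{out}
d_T\big(\lambda^{L-1}Z_v,\max(m_v,F'_v)I\big)\leq\vartheta,\qquad
d_T\big(\lambda^LY_v,F_vI\big)\leq\vartheta .
\end{equation}
The value of $T$ at the hub dominates $Z_v$, so $\lambda^LR_v\succeq e^{-2\vartheta}m_vI$. Since $v\in N(v)$, the diagonal entries of $R_v$ are at most $m_v$. It follows that $\lambda\geq e^{-2\vartheta}$ and $\|R_v\|\leq nm_v$. Hence all the components of $X$ in the cell $v$ have norm at most $Cm_v$, with $C$ independent of $D$ and of the input.

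By \eqref{tree}, each step down a tree multiplies the norm by at most $\alpha^2e^\varepsilon/\lambda\leq\min(\alpha,1/\lambda)$. For $D\geq L$, the arguments sent by the trees to the hub of $v$ therefore have norm at most
\[
C\alpha^{D-L+1}\lambda^{1-L}m_v .
\]
Fix $D\geq L$ with $C\alpha^{D-L+1}<e^{-\vartheta}$. By \eqref{out}, $Z_v$ strictly dominates all these arguments. So $T$ returns $Z_v$ at the hub.

\emph{Step 4: decoding.} Set
\[
\kappa_v=\eta^{-1}\log m_v,\qquad \mu=\eta^{-1}L\log\lambda,\qquad
b_v=2+\eta^{-1}\log\frac{(Y_v)_{11}}{(R_v)_{11}} .
\]
Below, the constants in $O(\theta)$ are absolute. By \eqref{cell}, \eqref{out} and Step 3, for every index $l$,
\begin{align}
\eta^{-1}\log(R_v)_{ll}&=\kappa_v-\mu+\max(\hat\pi_v,0)+O(\theta),\label{eR}\\
\eta^{-1}\log(Y_v)_{ll}&=\kappa_v-\mu+\hat g_v-2+O(\theta).\label{eY}
\end{align}
The left side of \eqref{eR} is at most $\kappa_v$, so $\max(\hat\pi_v,0)\leq\mu+O(\theta)$.

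Assume that we are in the \textsc{Pure-Circuit} case, or that $\mu\leq\theta$. Then $\max(\hat\pi_v,0)=O(\theta)$ for all $v$. As $\hat g_u\leq1$, the definition of $m_v$ gives
\[
\kappa_v=\max_{u\in N(v)}\kappa_u-\mu+O(\theta).
\]
Taking $v$ with $\kappa_v$ maximal shows that $\mu=O(\theta)$. By symmetry of the neighbour relation, we deduce that $\kappa_u=\kappa_v+O(\theta)$ for $u\in N(v)$. Equations \eqref{eR} and \eqref{eY} now give $b_u=\hat g_u+O(\theta)$ and
\[
\eta^{-1}\log\big((Y_u)_{11}/m_v\big)=b_u-2+O(\theta)\qquad(u\in N(v)).
\]
For small $\theta$, this number exceeds $-3$. Therefore
\begin{equation}\label{dec}
\hat b_{vu}=b_u+O(\theta),\qquad b_v=g_v(b)+O(\theta),\qquad \pi_v(b)\leq O(\theta).
\end{equation}
We fix $\theta$ so that these three error terms are at most $1/10$.

In the \textsc{Pure-Circuit} case, we obtain \eqref{fix}. Choose $c_0,c_1$ so that the numbers $e^{\eta(c_i-2)}$ are rational. A solution is then found by comparing the ratios $(Y_v)_{11}/(R_v)_{11}$ with two fixed rationals.

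In the 3-SAT case, if $\mu\leq\theta$, then $\pi_v(b)<1$ for every clause. So every clause has a literal with $\ell_i>3/5$, and rounding $b$ at $1/2$ satisfies the formula. Thus, for an unsatisfiable formula, every $\varepsilon$-eigenvalue exceeds $e^{\eta\theta/L}$. After decreasing $\varepsilon$, this number is at least $1+\varepsilon$.

\emph{Step 5: existence.} Give the cells the inputs $R_u=I$ and $Y_u=e^{\eta(b_u-2)}I$, with $b\in[-1/10,11/10]^V$. Then $m_v=1$ and $\hat b_{vu}=b_u$. By \eqref{cell}, the continuous map $b\mapsto(2+\eta^{-1}\log F_v)_v$ is within $1/10$ of $(g_v(b))_v$.

In the \textsc{Pure-Circuit} case, this map sends the cube to itself. For a satisfiable formula, it preserves the cube of radius $1/10$ centred at a satisfying assignment, extended by $0$ on the clauses. In both cases, Brouwer's theorem gives a fixed point at which all the penalties equal $-1$. There $F'_v<1$, so the cells reproduce both $R_v$ and $Y_v$.

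Fill in the other nodes of the cells and of the trees by exact evaluation. The estimate of Step 3, with $\lambda=1$, shows that the principal arguments strictly dominate at the hubs. We have obtained an eigenvector with eigenvalue $1$. As $T$ is continuous near this point, rational $\varepsilon$-eigenvectors exist.
\end{proof}

\begin{remark}
For an exact eigenvector, Step 3 gives $\lambda\geq1$. So on these instances the method cannot certify stability, although a single ellipsoidal norm shows that $\rho(\A)\leq\alpha<1$. In particular, every regular selection has a relaxation gap on some irreducible instance.
\end{remark}

\section{OSCILLATIONS OF THE KRASNOSELSKII--MANN ITERATION}\label{s-osc}

\subsection{Traps}

Let $T$ be a positively homogeneous map defined on the positive definite elements of a linear space of tuples of symmetric matrices. A \emph{trap} for $T$ is a closed cone $\K$ of this space, not necessarily convex, with non-empty interior and the following properties:
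\begin{itemize}
\item the elements of $\K\setminus\{0\}$ are positive definite, none of them is an eigenvector, and $T$ is continuous near each of them;
\item there is an interval $J=[\lambda_-,\lambda_+]\subset(0,\infty)$ such that, for $X\in\K\setminus\{0\}$ and $\lambda\in J$,
\[
\lambda_-X\prec T(X)\prec\lambda_+X,\qquad \lambda X+T(X)\in\operatorname{int}\K .
\]
\end{itemize}
If $X\in\K$ has trace one, then $\tr T(X)\in J$. So an orbit of \eqref{KM} starting in $\K$ stays in the compact set $\K\cap\{\tr X=1\}$, which contains no eigenvector. The orbit does not converge, since by continuity its limit would be an eigenvector. The same holds if the trace is replaced by any linear form that is positive on positive definite tuples.

\begin{lemma}\label{l-thick}
Suppose that $T$ takes its values in a subspace $\V$, that its restriction to $\V$ has a trap $\K$, and that $T$ is continuous near $\K\setminus\{0\}$. Then $T$ has a trap.
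\end{lemma}

\begin{proof}
Let $\V'$ be a complement of $\V$. Consider the cone of the points $X+Y$ with $X\in\K$, $Y\in\V'$ and $\|Y\|\leq t\tr X$. For small $t>0$, compactness shows that its non-zero points are positive definite, satisfy the two strict inequalities, and have $\lambda X+T(X+Y)\in\operatorname{int}\K$ for $\lambda\in J$. Moreover, $\|\lambda Y\|<t\tr(\lambda X+T(X+Y))$. Finally, all eigenvectors lie in $\V$.
\end{proof}

We shall embed in a tropical Kraus map a feedback loop close to its threshold of instability. Let $\sat(s)=\max(s,-1)-\max(s-1,0)$ be the projection of $s$ onto $[-1,1]$.

\begin{lemma}\label{l-ring}
Let $L\geq3$. There are $G\in(1,8)$ and $\delta\in(0,1)$ with the following property. Set $g(s)=-(G-\delta)s-2\delta\sat(s)$ and
\[
\Phi_0(\zeta)=\tfrac12\big(\zeta+(g(\zeta_L),\zeta_1,\dots,\zeta_{L-1})\big),\qquad\zeta\in\R^L .
\]
Then there is a non-empty compact set $\K_0$, containing no fixed point of $\Phi_0$, such that $\Phi_0(\K_0)\subset\operatorname{int}\K_0$.
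\end{lemma}

\begin{proof}
For $G>0$, let $M(G)$ be the linear map obtained by replacing $g(s)$ with $-Gs$. Its eigenvalues are $(1+G^{1/L}\omega)/2$, where $\omega^L=-1$. The largest modulus is attained exactly at $\omega=e^{\pm i\pi/L}$, and it increases strictly with $G$. It is less than $1$ for $G=1$, and greater than $1$ for $G=\cos(\pi/L)^{-L}\leq8$. Choose $G$ so that it equals $1$.

Decompose $\R^L=U\oplus W$ into invariant subspaces of $M(G)$, where $U$ is the plane of the dominant pair. Choose a norm $|\zeta|=|\zeta_U|+|\zeta_W|$ for which $M(G)$ is an isometry on $U$ and a strict contraction on $W$. Let $\mathcal C=\{|\zeta_W|\leq|\zeta_U|\}$. We have $|g(s)+Gs|\leq\delta|s|$. So, for small $\delta$,
\[
\Phi_0(\mathcal C\setminus\{0\})\subset\operatorname{int}\mathcal C,\qquad |\Phi_0(\zeta)|\geq|\zeta|/4\quad(\zeta\in\mathcal C).
\]

Let $z$ be a normalized complex left eigenvector of $M(G+\delta)$ for a dominant eigenvalue. For $\delta=0$, it vanishes on $W$ and is injective on the real plane $U$. Hence, for small $\delta$, there is $c>0$ with $|z(\zeta)|\geq c|\zeta|$ on $\mathcal C$. Fix such a $\delta>0$.

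If $|\zeta_L|\leq1$, then $\Phi_0(\zeta)=M(G+\delta)\zeta$, and $|z|$ is multiplied by a factor greater than $1$. If $|\zeta_L|>1$ and $\zeta\in\mathcal C$, then $|z(\Phi_0(\zeta))|$ is bounded below by a positive constant. So, for small $a>0$, the conditions $\zeta\in\mathcal C$ and $|z(\zeta)|\geq a$ imply $|z(\Phi_0(\zeta))|>a$.

On the other hand, $\Phi_0-M(G-\delta)$ is bounded, and $M(G-\delta)$ is a strict contraction for some norm $|\cdot|_*$. So $\Phi_0$ sends every large ball of this norm into its interior. For $b$ large, we can take
\[
\K_0=\{\zeta\in\mathcal C:|z(\zeta)|\geq a,\ |\zeta|_*\leq b\}.
\]
A fixed point of $\Phi_0$ has all its coordinates equal to a solution of $g(s)=s$. So the only fixed point is $0\notin\K_0$.
\end{proof}

\subsection{Failure of convergence}

\begin{theorem}\label{th-osc}
Let $\sqcup$ be a regular selection in dimension $n\geq2$. There is an irreducible instance, with $n\times n$ matrices, whose tropical Kraus map has both an eigenvector and a trap. In particular, for a non-empty open set of initial points of trace one, the iteration \eqref{KM} does not converge, and none of its accumulation points is an eigenvector.
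\end{theorem}

\begin{proof}
\emph{Step 1: the instance.} We use a single cell, whose two outputs are fed back to its two inputs. Layer $1$ reads the $(1,1)$ entries $r$ and $x$ of the first and second input. Layer $2$ computes
\[
\big(r,\ x,\ \max(x,e^{-\eta}r),\ \max(e^{-\eta}x,r)\big).
\]
The first output copies the first of these four numbers. The second output is computed from them by a smooth circuit with gradient
\begin{equation}\label{grad}
\big(1+G-\delta,\ -(G-\delta),\ -2\delta,\ 2\delta\big).
\end{equation}
We then apply Lemma~\ref{l-pump}. By the uniformity in Lemmas~\ref{l-affine} and~\ref{l-pump}, the final depth $L\geq3$ can be fixed independently of $G\in[1,8]$ and of $\delta,\eta\in[0,1]$. We fix $L$ first, and then take $G$ and $\delta$ from Lemma~\ref{l-ring}.

Only two matrices depend on $\eta$, and they do so smoothly. We form the completion with an automaton independent of $\eta$, and denote by $T^\eta$ its tropical Kraus map. The instance is irreducible by Lemma~\ref{l-irr}.

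When both inputs equal $I$, the values of the cell do not depend on $\eta$, and both outputs equal $I$. By \eqref{tree}, we can fix $D$ so that, after exact evaluation of the trees, the principal argument strictly dominates at the hub for all $\eta\in[0,1]$. Thus each $T^\eta$ has a positive definite fixed point. Let $X^*$ be the one obtained for $\eta=0$. For small $\eta$, strict domination persists on a fixed neighbourhood of $X^*$, and $T^\eta$ is continuous there.

\emph{Step 2: the small signal limit.} Let $\V$ be the space of tuples whose two components in layer $1$ are scalar matrices. The map $T^\eta$ takes its values in $\V$. Uniformly for $\xi$ in bounded subsets of $\V$,
\begin{equation}\label{blow}
T^\eta(X^*+\eta\xi)=X^*+\eta\Psi(\xi)+o(\eta)\qquad(\eta\to0),
\end{equation}
for a continuous map $\Psi$ that we now describe. At the nodes of the cell outside layer $2$, $\Psi$ is linear, because the selection is differentiable at all the join nodes concerned. At the tree nodes, it is affine. Finally, write the two components of $\xi$ in layer $1$ as $r$ and $x$ times those of $X^*$. Then the components of $\Psi(\xi)$ in layer $2$ are those of $X^*$ multiplied by
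\begin{equation}\label{four}
r,\quad x,\quad \max(x,r-1),\quad \max(x-1,r).
\end{equation}

List the layers in the order $2,3,\dots,L,1$. For $1\leq k\leq L$, take the part of $\xi$ on the $k$-th layer of this list, and propagate it by the linear maps of the subsequent layers until it reaches layer $1$. This gives a pair $(r_k,x_k)$ of linear forms in $\xi$. Set $\zeta_k=x_k-r_k$. By construction, and by \eqref{grad} and \eqref{four},
\begin{align*}
\zeta_k\circ\Psi&=\zeta_{k-1}, & r_k\circ\Psi&=r_{k-1}\qquad(2\leq k\leq L),\\
\zeta_1\circ\Psi&=g(\zeta_L), & r_1\circ\Psi&=r_L .
\end{align*}
Thus $\Phi=(\mathrm{id}+\Psi)/2$ acts on $\zeta=(\zeta_k)$ as $\Phi_0$. It acts on $\mathbf r=(r_k)$ by averaging with a cyclic shift. In particular, it preserves $\nu=\frac1L\sum_kr_k$, and it strictly contracts the Euclidean norm of $\mathbf r$ on $\ker\nu$. By homogeneity, $\nu(X^*)=1$.

The map $\xi\mapsto(\zeta,\mathbf r)$ is onto. Indeed, the propagation from layer $2$ to layer $1$ is onto, since $G\neq\delta$, and it factors through every intermediate layer.

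\emph{Step 3: the trap.} Consider the compact set
\[
\K_1=\{\xi\in\V:\ \nu(\xi)=0,\ \zeta(\xi)\in\K_0,\ |\mathbf r(\xi)|\leq1,\ \|\xi_j\|\leq\beta_j\text{ for all }j\}.
\]
We choose the $\beta_j$ successively, along the layers $2,\dots,L,1$ and then down the trees. In layer $2$, $\Psi_j$ depends only on $(\zeta_L,r_L)$, which is bounded. At any other node, it depends only on components already bounded. So we can take $\beta_j$ larger than the supremum of $\|\Psi_j\|$, and large enough for $\K_1$ to be non-empty. Then $\Phi$ sends $\K_1$ into its interior relative to $\ker\nu$, and has no fixed point in $\K_1$.

Let $\K$ be the cone over $X^*+\eta\K_1$. By \eqref{blow}, there is a constant $C$ such that, for small $\eta$,
\[
(1-C\eta)X\prec T^\eta(X)\prec(1+C\eta)X\qquad(X\in\K\setminus\{0\}).
\]
Let $J=[1-C\eta,1+C\eta]$. For $X=X^*+\eta\xi$, uniformly in $\xi\in\K_1$ and $\lambda\in J$,
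\[
\frac{\lambda X+T^\eta(X)}{\nu(\lambda X+T^\eta(X))}=X^*+\eta\big(\Phi(\xi)+o(1)\big).
\]
By compactness, for small $\eta$ this point lies in the interior of $\K$ relative to $\V$, and differs from $X$. An eigenvector would be left fixed by this operation, so $\K$ contains none. Hence $\K$ is a trap for the restriction of $T^\eta$ to $\V$. Lemma~\ref{l-thick} concludes the proof.
\end{proof}

\subsection{Single state automata and De Bruijn graphs}

The De Bruijn automaton of order $d$ has states $\Sigma^d$ and transitions $\sigma_1\cdots\sigma_d\cdot\sigma=\sigma_2\cdots\sigma_d\sigma$. For $d=0$, it has a single state.

\begin{corollary}\label{cor}
\begin{enumerate}
\item For $\sqcup_{\tr}$ and $\sqcup_{\det}$, the two problems of Theorem~\ref{th-hard} remain hard for the single state automaton, the input being an irreducible family of matrices of arbitrary dimension with entries in a fixed finite set. There is also an irreducible single state instance with a trap.
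\item For $\sqcup_{\det}$, there is a finite irreducible family of invertible matrices such that, for every $d\geq0$, the iteration \eqref{KM} on the De Bruijn automaton of order $d$ has a non-convergent orbit.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the lifted matrices as letters. For a block matrix $Y$,
\[
(E_{ij}\otimes A_\sigma)^\top Y(E_{ij}\otimes A_\sigma)=E_{jj}\otimes A_\sigma^\top Y_{ii}A_\sigma .
\]
The upper bound of least trace, or of least determinant, is unique. It is therefore invariant under sign changes of the blocks, hence block diagonal, and the minimization splits over the blocks. So the new tropical Kraus map is
\[
\widetilde T(Y)=\diag\big(T((Y_{ii})_i)\big).
\]
Eigenvectors of $T$ give eigenvectors of $\widetilde T$. The diagonal blocks of an $\varepsilon$-eigenvector of $\widetilde T$ form one of $T$, with the same $\lambda$. A trap for $T$ gives one for $\widetilde T$ by Lemma~\ref{l-thick}. This proves the first assertion.

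The minimum volume ellipsoid depends continuously on the convex body it encloses. So $\sqcup_{\det}$ is continuous on tuples with positive definite sum. By compactness, both the trap and irreducibility persist when the lifted matrices are slightly perturbed. We thus get invertible matrices $B_\sigma$ whose single state map $T_0$ has a trap.

For a word $u=\sigma_1\cdots\sigma_d$, let $B_u=B_{\sigma_1}\cdots B_{\sigma_d}$, and set $\iota(Y)=(B_u^\top YB_u)_{u\in\Sigma^d}$. The selection $\sqcup_{\det}$ commutes with invertible congruences. So the map $T_d$ of order $d$ satisfies
\[
T_d(\iota(Y))_u=\sqcup_{\det}\{B_u^\top B_\sigma^\top YB_\sigma B_u:\sigma\in\Sigma\}=\iota(T_0(Y))_u .
\]
The orbit of $\iota(Y)$ under \eqref{KM} is thus the image, by the injective linear map $\iota$, of the orbit of $Y$ for $T_0$ with the normalization $\tr\circ\,\iota$. If $Y$ is in the trap, this orbit does not converge.
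\end{proof}

\section{CONCLUDING REMARKS}

The inequalities $A_\sigma^\top X_iA_\sigma\preceq\lambda X_{i\cdot\sigma}$ are convex in $X$. Requiring in addition that each $\lambda X_j$ be a prescribed minimal upper bound produces a problem that can encode hard fixed point computations, whichever regular selection is used. This happens as soon as $n=2$, whereas for $n=1$ the map is an order preserving Bellman operator.

Our results concern the worst case, and are compatible with the good behaviour observed in \cite{GS} on random matrices. They do not decide convergence for the minimum trace selection on De Bruijn graphs of positive order. They do not address the regularization and the sequential evaluation of upper bounds used in the implementation of \cite{GS}. For switched linear quadratic problems, we proved only the two obstructions of Section~\ref{s-lip}.

The constructions rely on the selection being a function of its arguments alone. They do not apply to a rule that also uses information from the rest of the automaton, such as dual variables. The adaptive selections suggested at the end of \cite{GS} therefore remain a possible route to general guarantees.

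\end{document}
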